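# Tight Regret Bounds for Value-Biased Maximum Likelihood Estimation in Discounted Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Value-Biased Maximum Likelihood Estimation (VBMLE) in discounted linear MDPs with dimension $d$ and effective horizon $H=1/(1-\gamma)$. At each step, VBMLE selects the model that maximizes the log-likelihood plus $\alpha(t)$ times the optimal value of the current state. Hung, Hsieh, Mete and Kumar (2023) stated a regret bound of $\widetilde O(dH^2\sqrt T)$ for it, whereas the minimax rate is $dH^{3/2}\sqrt T$. We show that this gap cannot be closed. (i) On a single two-action MDP, every nondecreasing schedule $\alpha$, even a data-dependent one, has regret $\Omega(dH^2\sqrt T)$. (ii) The recommended schedule $\sqrt t$ has worst-case regret $\widetilde\Theta(dH^4\sqrt T)$, so the stated bound fails for it. (iii) The schedule $\sqrt t/H^2$ attains $O(dH^2\sqrt T\log T)$, with no lower bound on the transition probabilities. (iv) If regret is instead charged to the stationary policies that VBMLE computes, it can be linear in $T$ for every fixed schedule. The loss in (i) and (ii) comes from time inconsistency: the learner repeatedly pays for the first step of an experiment and then declines the informative second step.

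## 1 Introduction

Model-based reinforcement learning needs a rule for deciding which plausible model to plan with. Value biasing (Kumar & Becker, 1982; Kumar & Lin, 1982) is one of the oldest such rules. It adds a multiple of a model's optimal value to its log-likelihood and needs no confidence set. Hung et al. (2023) brought the rule to discounted MDPs whose kernel is linear in an unknown parameter. Following them, we call these *linear MDPs*; they are also known as linear mixture MDPs. Their algorithm, VBMLE, solves one maximization per step, with the bias evaluated at the current state.

Their Theorem 2 states a regret of $O(dH^2\sqrt T\log T)$ for $\alpha(t)=\sqrt t$. The regression-based algorithm UCLK has a bound of the same order (Zhou et al., 2021b), which variance weighting later reduced to the minimax rate $dH^{3/2}\sqrt T$ (Zhou et al., 2021a). A likelihood already weights observations by the information they carry, so one might expect VBMLE to need only a sharper analysis. This leads to our question: *Can any choice of the bias weight make VBMLE minimax optimal?*

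The answer is no, and we determine the true rate up to one logarithm. Our contributions are the following.

- **A lower bound for all schedules.** One MDP forces regret $\Omega(dH^2\sqrt T)$ for every nondecreasing schedule, including schedules that use the data and the true parameter (Theorem 1). It has two actions, and all its nonzero transition probabilities are at least $1/4$.
- **The cost of the default schedule.** With $\alpha(t)=\sqrt t$, a fixed MDP with $O(dH)$ states forces regret $\Omega(dH^4\sqrt T)$ for all large $T$ (Theorem 2).
- **Matching upper bounds.** Both lower bounds are tight up to a factor $\log T$ (Theorem 3). The proof handles a change of model at every step, and it needs neither the support of the kernel nor its smallest nonzero entry.
- **Linear regret of the computed policies.** VBMLE can act optimally at every step while its stationary policies accumulate regret $\Omega(HT)$, the largest possible order (Theorem 4).

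## 2 Related Works

**Value Biasing in Bandits and RL.** Finite-time guarantees are known for linear bandits (Hung et al., 2021), tabular average-reward MDPs (Mete et al., 2021), and general function approximation and Markov games (Liu et al., 2023; Yang et al., 2025). These MDP algorithms follow each selected policy for an episode or a rollout, so the effect studied here does not arise. The closest work is Hung et al. (2023). We know of no earlier lower bound specific to their algorithm. Our upper bound retains their comparison with the true parameter and their completion of the square.

**Linear MDPs.** Zhou et al. (2021b) proved that every algorithm has worst-case regret $\Omega(dH^{3/2}\sqrt T)$. The algorithm UCLK$^+$ of Zhou et al. (2021a) matches this up to logarithms when $d\ge H$ and $T$ is large. In the episodic Bayesian setting, posterior sampling is also minimax optimal up to logarithms (Goo & Hong, 2026). For VBMLE, Theorem 1 exceeds the general lower bound by a factor $\sqrt H$.

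**Limits of Particular Exploration Rules.** Osband & Van Roy (2017) show that additive bonuses misjudge uncertainty across time scales. Zhang et al. (2026) prove gap-dependent lower bounds for ellipsoidal optimism. Resampling a posterior at every step is known to hinder deep exploration (Russo et al., 2018). Our mechanism involves no resampling and is closer to the inconsistent planning of Strotz (1955). One part of our construction aligns a feature with past estimation errors, an idea taken from lower bounds for adaptive designs (Lattimore & Szepesvári, 2020, Chapter 20; Lattimore, 2023).

## 3 Problem Formulation

**Linear MDPs.** The state and action spaces are finite, the reward $R(s,a)\in[0,1]$ is known, and $H=1/(1-\gamma)$. A known feature map defines
$$P_\theta(s'|s,a)=\langle\phi(s'|s,a),\theta\rangle ,$$
and the true parameter $\theta^*\in\mathbb R^d$ satisfies $\|\theta^*\|_2\le\sqrt d$. We write $V^*(\cdot\,;\theta)$ and $Q^*(\cdot,\cdot\,;\theta)$ for the optimal values under $P_\theta$, and omit $\theta$ when it equals $\theta^*$.

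The learner optimizes over a compact convex set $\mathbb P\ni\theta^*$ of parameters that define valid kernels. Our upper bound allows any such set. Our lower bounds use the set in Assumption 1 of Hung et al. (2023). It consists of all $\theta$ whose kernel has the true support and whose nonzero entries are at least $p_{\min}$, the smallest nonzero entry of $P_{\theta^*}$.

**Regret.** Let $\mathcal F_t$ be the history through $(s_t,a_t)$, including any randomness used by the learner. The regret of Zhou et al. (2021a;b) is
$$\mathcal R(T)=\sum_{t=1}^T\Big(V^*(s_t)-\mathbb E\Big[\sum_{i\ge0}\gamma^iR(s_{t+i},a_{t+i})\,\Big|\,\mathcal F_t\Big]\Big).$$
Hung et al. cite this setting, but their proof evaluates the stationary policy $\pi_t$ computed at time $t$. That gives
$$\mathcal R^{\rm stat}(T)=\sum_{t=1}^T\big(V^*(s_t)-V^{\pi_t}(s_t;\theta^*)\big).$$
We treat both notions.

Let $\Delta_t=V^*(s_t)-Q^*(s_t,a_t)\ge0$. The $t$-th summand of $\mathcal R(T)$ lies in $[0,H]$ and equals $\mathbb E[\sum_{i\ge0}\gamma^i\Delta_{t+i}\mid\mathcal F_t]$. Summing the geometric series gives, for every deterministic $1\le t_1\le T+1$,
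$$\frac H2\,\mathbb E\sum_{H\le t\le T}\Delta_t\;\le\;\mathbb E\mathcal R(T)\;\le\;H(t_1-1)+H\,\mathbb E\sum_{t=t_1}^T\Delta_t+H^2. \tag{1}$$
Throughout, $c$ denotes a positive absolute constant that may change from line to line.

## 4 VBMLE and the Hard Instances

**The Algorithm.** Let
$$\ell_t(\theta)=\sum_{i<t}\log P_\theta(s_{i+1}|s_i,a_i)+\tfrac\lambda2\|\theta\|_2^2 .$$
At time $t$, VBMLE computes
$$\theta^V_t\in\arg\max_{\theta\in\mathbb P}\ \big\{\ell_t(\theta)+\alpha(t)V^*(s_t;\theta)\big\}. \tag{2}$$
It takes a policy $\pi_t$ that is greedy for $Q^*(\cdot,\cdot\,;\theta_t^V)$ and plays $a_t=\pi_t(s_t)$. Ties are broken arbitrarily.

A *schedule* is a positive nondecreasing sequence $\alpha(t)$. An *adaptive schedule* may be random, with $\alpha(t)$ being $\mathcal F_t$-measurable. We allow any $\lambda\in[-1,1]$. This covers the value $\lambda=1$ in the experiments of Hung et al., the unregularized likelihood, and a ridge penalty of the usual sign.

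**Coins and Prizes.** All constructions assume $H\ge20$. Write $\theta=(\theta_0,\dots,\theta_{d-1})$, let $e_0,\dots,e_{d-1}$ be the standard basis, and set $\theta^*=e_0$.

- A deterministic transition has feature $e_0$.
- A *coin* is a vector $x$ with $x_0=0$ and $\|x\|_1\le1$. Tossing it leads to one of two states, labelled $y=\pm1$, with features $(e_0+yx)/2$. The outcome has mean $\langle x,\theta\rangle$ under $\theta$, and is fair under $\theta^*$.
- A *prize* $z\in[-\frac12,\frac12]$ is a deterministic path of $m=\lceil2H\rceil$ states, each with reward $\frac12+z$. All other states have reward $\frac12$.

With $G=\sum_{i<m}\gamma^i$, we have
$$H/2\le G\le H,\qquad \gamma^m\le1/4,\qquad m+2\le3H .$$
There are two actions, which have the same effect unless a choice is described. We add unreachable states that toss each $e_j$, $j\ge1$, and one whose two successors have features $e_0/4$ and $3e_0/4$. Then $\|\phi\|_2\le1$, $p_{\min}=1/4$, and
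$$\mathbb P=\{1\}\times[-\tfrac12,\tfrac12]^{d-1}.$$
Each instance has a designated initial state. If the initial distribution must have full support, giving that state mass $1/2$ loses at most a factor $2$ in the lower bounds on expected regret.

**The Chain.** This component makes a large bias costly. It uses coordinates $1,\dots,r$, the constants
$$\epsilon=8/H,\qquad\tau=9/20,$$
and an eventually constant sequence of stakes $\frac1{12}\le g_1\le g_2\le\dots\le\frac16$. *Sweep* $k$ consists of the rounds $(k,1),\dots,(k,r)$ in order. Round $(k,j)$ starts at a *gate*, where the learner passes or enters.

- *Pass* leads to an idle state and then to the prize $0$.
- *Enter* tosses the weak coin $\epsilon e_j$, with outcome $y$, and leads to a second choice:
  - *Quit* leads to the prize $g_k(y-\epsilon\tau)$.
  - *Bet* tosses the strong coin $e_j$, with outcome $y'$, and leads to the prize $g_k(y-\epsilon\tau+y'-\tau)$.

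Every round lasts $m+2$ steps and ends at the next gate. Once the stakes are constant, the same sweep repeats forever, so the state space is finite.

**The Trap.** This component makes a small bias costly. It uses coordinates $r+1,\dots,2r$ and an integer $n>256$. First, each of the corresponding coins $e_j$ is tossed $n$ times, one toss per step, and the state records the sums $M_j$ of the outcomes. Let $\sigma_j\in\{\pm1\}$ be the sign of $M_j$, with $\sigma_j=1$ if $M_j=0$. Put
$$x=-\frac1r\sum_j\sigma_je_j,\qquad\kappa=\frac1{16\sqrt n},\qquad Z=\frac1r\sum_j\min\Big\{\frac{|M_j|}{\sqrt n},1\Big\}.$$
A fixed number of rounds follows, each of length $m+1$. In each, the *risky* action tosses $x$ and gives the prize $y/4$, while the *safe* action gives the prize $-\kappa/4$. After the last round, all trajectories move to the first gate of a chain.

## 5 Regret Analysis

The lemmas of this section are proved in Appendix A and the theorems in Appendix B.

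### 5.1 Lower Bounds for VBMLE

The first lemma identifies the time inconsistency. Once the weak coin has been tossed, the value is less sensitive to $\theta_j$, so the bias pulls less strongly.

**Lemma 1.** *At gate $(k,j)$, the value $V^*(\cdot\,;\theta)$ equals $S_k(\theta_j-\tau)_+$ plus terms free of $\theta_j$, where*
$$S_k=\gamma^2G(1+\epsilon)\sum_{i\ge0}\gamma^{r(m+2)i}g_{k+i}\ \ge\ H/30 .$$
*At the second choice, the same holds with a coefficient $S_k'\le\gamma S_k$. Enter and bet are optimal under $\theta$ only if $\theta_j\ge\tau$, and pass only if $\theta_j\le\tau$. Each entry has $\Delta_t\ge1/8$.*

Fix $j$. Let $t_k$ be the time at which gate $(k,j)$ is visited, and put $b_k=\alpha(t_k)S_k/20$.

**Lemma 2.** *Suppose the chain is reached at a deterministic time and no earlier coin involves its coordinates. Let $I$ be a fixed set of $K\ge H$ consecutive sweeps, and let $w=\lceil8K/H\rceil$. Suppose that an adaptive schedule satisfies, almost surely,*

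1. *$\alpha(t)\ge\bar\alpha$ during these sweeps, for a constant $\bar\alpha\ge10^5$;*
2. *$b_{k-w}\le\gamma b_k$ whenever $k-w,k\in I$.*

*Then the expected number of entries at the gates $(k,j)$, $k\in I$, is at least $c\min\{K,\bar\alpha H^3\}$. The statement also holds conditionally on the history before the chain.*

**Lemma 3.** *In the trap, $\Pr(Z\ge1/8)\ge1/8$. On this event, VBMLE plays safe in every round at which $\alpha(t)\le r\sqrt n/(8H)$.*

**Theorem 1.** *Let $d\ge3$, $H\ge20$ and $T\ge10^{10}d^2H^4$. There is a linear MDP with two actions and $p_{\min}=1/4$ on which VBMLE, with every adaptive schedule, satisfies*
$$\mathbb E\mathcal R(T)\ge c\,dH^2\sqrt T .$$

*Proof Sketch.* The MDP is a trap followed by a chain. Let $\bar\alpha=\sqrt T/H^2$.

1. If $\alpha$ stays below $\bar\alpha$ in the trap, then with constant probability the learner never tries the better action. This costs order $dT/\bar\alpha$.
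2. Otherwise, the learner passes a gate only after collecting order $\bar\alpha H$ units of log-likelihood against $\theta_j=1/2$. The stakes rise slowly, so this requirement keeps growing.
3. The requirement at the second choice is slightly lower. The learner therefore enters intending to bet, and then quits. Each such entry costs order $H$ in regret and supplies only order $H^{-2}$ units of evidence. Over all coordinates, the total cost is of order $d\bar\alpha H^4$.

With $\alpha(t)=\sqrt t$, the schedule supplies the growth itself, so constant stakes suffice.

**Theorem 2.** *Let $d\ge2$ and $H\ge20$. There is a linear MDP with $O(dH)$ states, two actions and $p_{\min}=1/4$ on which VBMLE with $\alpha(t)=\sqrt t$ satisfies*
$$\mathbb E\mathcal R(T)\ge c\,dH^4\sqrt T\qquad\text{for all }T\ge d^2H^8 .$$

**Remark 1.** Both instances have $\|\theta^*\|_2=1$ and $\|\sum_{s'}\phi(s'|s,a)V(s')\|_2\le1$ for all $[0,1]$-valued $V$. They therefore belong to the class covered by the guarantee for UCLK$^+$.

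### 5.2 A Matching Upper Bound

In this subsection the MDP and $\gamma$ are arbitrary, the schedule is deterministic, and $T\ge2$. Let $\delta_i(\theta)$ be the total variation distance between $P_\theta(\cdot|s_i,a_i)$ and $P_{\theta^*}(\cdot|s_i,a_i)$. Define
$$\delta_t=\delta_t(\theta^V_t),\qquad U_t=\sum_{i<t}\delta_i(\theta_t^V)^2,\qquad L_t=\ell_t(\theta_t^V)-\ell_t(\theta^*),$$
$$\rho=\max_{\theta\in\mathbb P}\tfrac\lambda2\big(\|\theta\|_2^2-\|\theta^*\|_2^2\big),\qquad\beta=\rho+4+(4d+2)\log T .$$
The maximizer of (2) can jump at every step, so we track the maximum instead:
$$X_t=V^*(s_t;\theta^V_t)-V^*(s_t)+L_t/\alpha(t).$$
Comparison with $\theta^*$ in (2) gives $X_t\ge0$.

**Lemma 4.** *With $\eta_t=\frac1{\alpha(t)}-\frac{\gamma(1-\delta_t)}{\alpha(t+1)}$,*
$$\Delta_t\le\gamma\,\mathbb E[X_{t+1}\mid\mathcal F_t]-X_t+\Big(H+\frac1{\alpha(t+1)}\Big)\delta_t+\eta_tL_t .$$

**Lemma 5.** *The variable $\Gamma=\max_{t\le T+1}(L_t+U_t)$ satisfies $\mathbb E(\Gamma-\beta)_+\le2/T$.*

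**Lemma 6.** *On every trajectory there are $\omega_t\ge0$ with $\delta_t^2\le\omega_t(d+1+U_t)$ and $\sum_{t\le T}\omega_t\le d\log(1+T)$.*

**Theorem 3.** *For every linear MDP and every deterministic schedule,*
$$\mathbb E\mathcal R(T)\le2\beta\sum_{t=1}^T\frac1{\alpha(t)}+\frac94\,dH^4\alpha(T)\log(1+T)+6H^2 .$$

*Proof Sketch.* The terms $X_t$ in Lemma 4 telescope. Discounting leaves a weight $\eta_t\ge1/(H\alpha(t))$ on $L_t$, and Lemma 5 turns this into a negative multiple of $U_t$. By Lemma 6, that term absorbs the model error $H\delta_t$.

**Corollary 1.** *Consider the linear MDPs whose set $\mathbb P$ lies in the ball of radius $\sqrt d$ about the origin. In the range of Theorem 1,*
$$c\,dH^2\sqrt T\ \le\ \inf_\alpha\ \sup_{\rm MDP}\ \mathbb E\mathcal R(T)\ \le\ O(dH^2\sqrt T\log T),$$
*and $\alpha(t)=\sqrt t/H^2$ attains the upper bound. In the range of Theorem 2, the worst-case expected regret of $\alpha(t)=\sqrt t$ lies between $c\,dH^4\sqrt T$ and $O(dH^4\sqrt T\log T)$.*

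This follows because the class contains both hard instances and has $\rho\le d/2$.

### 5.3 Regret of the Stationary Policies

**Theorem 4.** *Let $H\ge20$ and $T\ge400H$. For every deterministic schedule there is a linear MDP with $d=3$, two actions and $p_{\min}=1/4$ on which $\mathcal R(T)=0$, while*
$$\Pr\big(\mathcal R^{\rm stat}(T)\ge c\,HT\big)\ge1-400H/T .$$

*Proof Sketch.* Because of discounting, the bias attached to a decision grows as the decision approaches. We choose the rewards so that the learner plans a bad action until the last moment and then takes the good one. The bad action is never tried, so the mistaken plan is never corrected.

**Remark 2 (The bound of Hung et al.).** Their Theorem 2 fails under either notion of regret. For $\mathcal R^{\rm stat}$, this is Theorem 4. For $\mathcal R$, their statement with failure probability $O(1/T)$ would give $\mathbb E\mathcal R(T)\le H^2\sqrt T\,\mathrm{polylog}(T)$ at fixed $d$ and $p_{\min}$. Our Theorem 2 contradicts this at $d=2$, $T=\lceil4H^8\rceil$ and large $H$. Their proof identifies the sum of $V^*(s_{t+1};\theta_t^V)-V^{\pi_t}(s_{t+1};\theta^*)$, up to boundary terms, with the same sum for $\theta^V_{t+1}$ and $\pi_{t+1}$. Lemma 4 replaces that step.

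## 6 Conclusion

The best worst-case regret available to VBMLE is $\widetilde\Theta(d\sqrt T/(1-\gamma)^2)$. It is attained by $\alpha(t)=(1-\gamma)^2\sqrt t$, while $\alpha(t)=\sqrt t$ loses a further factor $(1-\gamma)^{-2}$. A factor $\log T$ remains between our upper and lower bounds. The lower bounds concern exact maximization in (2) with a nondecreasing weight, and do not cover variants that commit to a policy for many steps.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.
- A. Blum, A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 1999.
- T. Goo, K. Hong. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246, 2026.
- Y.-H. Hung, P.-C. Hsieh, X. Liu, P. R. Kumar. Reward-biased maximum likelihood estimation for linear stochastic bandits. *AAAI*, 2021.
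- Y.-H. Hung, P.-C. Hsieh, A. Mete, P. R. Kumar. Value-biased maximum likelihood estimation for model-based reinforcement learning in discounted linear MDPs. arXiv:2310.11515, 2023.
- P. R. Kumar, A. Becker. A new family of optimal adaptive controllers for Markov chains. *IEEE Trans. Autom. Control*, 1982.
- P. R. Kumar, W. Lin. Optimal adaptive controllers for unknown Markov chains. *IEEE Trans. Autom. Control*, 1982.
- T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2023.
- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- Z. Liu et al. Maximize to explore: One objective function fusing estimation, planning, and exploration. *NeurIPS*, 2023.
- I. Osband, B. Van Roy. On optimistic versus randomized exploration in reinforcement learning. arXiv:1706.04241, 2017.
- D. Russo, B. Van Roy, A. Kazerouni, I. Osband, Z. Wen. A tutorial on Thompson sampling. *Found. Trends Mach. Learn.*, 2018.
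- R. H. Strotz. Myopia and inconsistency in dynamic utility maximization. *Rev. Econ. Stud.*, 1955.
- T. Yang, B. Dai, L. Xiao, Y. Chi. Incentivize without bonus: Provably efficient model-based online multi-agent RL for Markov games. arXiv:2502.09780, 2025.
- H. Zhang, Z. Zheng, L. Xue. Understanding gap-dependent regret for optimism-based reinforcement learning with linear function approximation. arXiv:2602.20297, 2026.
- T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Ann. Statist.*, 2006.
- D. Zhou, Q. Gu, C. Szepesvári. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. *COLT*, 2021a.
- D. Zhou, J. He, Q. Gu. Provably efficient reinforcement learning for discounted MDPs with feature mapping. *ICML*, 2021b.

## A Proofs of the Supporting Lemmas

We use two classical maximal inequalities. By Ville's inequality, a nonnegative supermartingale started at $1$ ever reaches $e^u$ with probability at most $e^{-u}$. By Kolmogorov's inequality, the partial sums of $n$ independent fair signs ever reach absolute value $h$ with probability at most $n/h^2$.

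### A.1 Proof of Lemma 1

All paths through a round have the same length and endpoint, so each round is optimized separately. Under $\theta$,
$$Q^*(\text{bet})-Q^*(\text{quit})=\gamma Gg_k(\theta_j-\tau),$$
$$Q^*(\text{enter})-Q^*(\text{pass})=\gamma^2Gg_k\big[\epsilon(\theta_j-\tau)+(\theta_j-\tau)_+\big].$$
This gives the claims about optimal actions. It also shows that an entry has true gap $\gamma^2Gg_k\epsilon\tau\ge1/8$.

Seen from its gate, the round adds $\gamma^2G(1+\epsilon)g_k(\theta_j-\tau)_+$ to the baseline value $H/2$. Summing over this round and the later rounds that use coordinate $j$ gives $S_k$, and $S_k\ge\gamma^2Gg_k\ge H/30$.

At the second choice the weak toss is already fixed, so
$$\gamma S_k'=S_k-\gamma^2G\epsilon g_k .$$
Since $g_{k+i}\le2g_k$ and $\gamma^m\le1/4$,
$$S_k\le2\gamma^2G(1+\epsilon)g_k\le4\gamma^2Gg_k. \tag{3}$$
Hence $\gamma S_k'\le(1-\epsilon/4)S_k=(1-2/H)S_k\le\gamma^2S_k$. ∎

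### A.2 Proof of Lemma 2

Condition on the history before the chain. All tosses and actions below refer to coordinate $j$.

**Step 1: Reduction to one dimension.** Let $x_i\in\{\epsilon,1\}$ and $y_i$ be the strengths and outcomes of the tosses so far. For $|u|\le\frac12$, put
$$f(u)=\tfrac\lambda2u^2+\sum_i\log(1+x_iy_iu),\qquad D=\max f-f(\tfrac12).$$
Since $\mathbb P$ is a product, Lemma 1 shows that the $j$-th coordinate $\hat u$ of $\theta_t^V$ maximizes
$$f(u)+B(u-\tau)_+ .$$
At gate $k$ we have $B=20b_k$. The sequences $\alpha$ and $S$ are nondecreasing. So $b$ is nondecreasing, and at the second choice $B=\alpha(t_k+1)S_k'\le20\gamma b_{k+1}$.

If the learner passes, then $\hat u\le\tau$. Comparison with $u=\frac12$ gives
$$\text{pass}\ \Longrightarrow\ D\ge B/20. \tag{4}$$

**Step 2: A converse to (4).** Let $M=\sum_ix_iy_i$ and $N=\sum_ix_i^2$. The processes $\exp(\pm M/12-N/288)$ are supermartingales. Hence the event
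$$\mathcal E=\{|M|\le N/24+48\text{ at all times}\}$$
has probability at least $1-2e^{-4}>0.96$.

For $|v|\le\frac12$ we have $\log(1+v)\le v-v^2/3$. On $\mathcal E$, this gives
$$D\ge f(0)-f(\tfrac12)\ge\frac N{12}-\frac{|M|}2-\frac18\ge\frac N{16}-25 .$$
Consequently, for $u\in[\tau,\frac12]$,
$$-f'(u)=-\lambda u-M+\sum_i\frac{ux_i^2}{1+x_iy_iu}\le\frac12+|M|+N\le17D+466 .$$
Suppose $D>\max\{B/20,200\}$. Then both $B$ and $17D+466$ are less than $20D$. So every $u\in[\tau,\frac12]$ satisfies
$$f(u)+B(u-\tau)<f(\tfrac12)+20D(\tfrac12-\tau)=\max f ,$$
which forces $\hat u<\tau$. Therefore, on $\mathcal E$,
$$\text{enter or bet}\ \Longrightarrow\ D\le\max\{B/20,200\}. \tag{5}$$

**Step 3: Every pass requires evidence from weak tosses.** Work on $\mathcal E$, and let $D_k$ be the value of $D$ at gate $k$. Adding a function to $f$ changes $D$ by at most the oscillation of that function. For one toss this is at most $\log3<3/2$.

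We have $D_1\le1/8$, and a pass leaves $D$ unchanged. Thus (5) gives, by induction,
$$D_k\le\max\{b_k,200\}+3\quad\text{for all }k. \tag{6}$$
Applied at the second choice, (5) also gives
$$\text{bet in sweep }k\ \Longrightarrow\ D_{k+1}\le\max\{\gamma b_{k+1},200\}+3. \tag{7}$$
For indices in $I$ we have $b_k\ge\bar\alpha H/600$, so the terms $200$ can be dropped.

Suppose $k-w,k\in I$ and the learner passes at gate $k$. Let $k_0$ be the sweep following the last bet in sweeps $k-w,\dots,k-1$, or $k_0=k-w$ if there is no such bet. Then
$$D_{k_0}\le\gamma b_k+3 .$$
This follows from (7) in the first case, and from (6) and hypothesis 2 in the second. By (4),
$$D_k-D_{k_0}\ge b_k/H-3\ge A,\qquad\text{where }A=\bar\alpha/1000\ge100. \tag{8}$$
Only weak coins were tossed between gates $k_0$ and $k$.

**Step 4: Counting entries.** Since $2w\le18K/H\le K$, the set $I$ contains at least $K/(4w)\ge H/36$ disjoint blocks of $2w$ consecutive sweeps. Fix one block. Its successive weak tosses are independent fair signs; extend them to an infinite sequence with fresh signs.

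Put $n_0=\lfloor A/\epsilon^2\rfloor$. Let $\mathcal E'$ be the event that the first $n_0$ partial sums all have absolute value below $3A/(8\epsilon)$. By Kolmogorov's inequality, $\Pr(\mathcal E')\ge1-64/(9A)>0.9$.

For $|v|\le\frac12$ we have $-v^2\le\log(1+v)-v\le0$. So a run of $n'$ weak tosses with sum $\Sigma$ changes $D$ by at most $\epsilon|\Sigma|+n'\epsilon^2/4$. On $\mathcal E'$, this is less than $A$ for every run among the first $n_0$ tosses.

On $\mathcal E\cap\mathcal E'$ there are now two possibilities. If the second half of the block contains a pass, then (8) forces more than $n_0$ entries in the block. Otherwise, that half contains $w$ entries. Since $\Pr(\mathcal E\cap\mathcal E')>1/2$, each block has at least $\frac12\min\{w,A/\epsilon^2\}$ expected entries. Summing over the blocks gives at least
$$\frac12\min\Big\{\frac K4,\frac{HA}{36\epsilon^2}\Big\}\ge c\min\{K,\bar\alpha H^3\}.\qquad∎$$

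### A.3 Proof of Lemma 3

For $\xi=M_j/\sqrt n$ we have $\mathbb E\xi^2=1$, $\mathbb E\xi^4\le3$, and $\min\{|\xi|,1\}\ge\xi^2-\xi^4/4$. Hence $\mathbb EZ\ge1/4$. As $Z\le1$, this gives $\Pr(Z\ge1/8)\ge1/8$.

Suppose $Z\ge1/8$ and the risky action is first played at a time $t$ with $\alpha(t)\le r\sqrt n/(8H)$. At that state, $V^*(s_t;\theta)$ equals $W(\langle x,\theta\rangle+\kappa)_+$ plus terms free of the trap coordinates, where $0<W\le H/4$. Put $B=\alpha(t)W$, so that $B/r\le\sqrt n/32$.

The risky action is optimal for $\hat\theta=\theta_t^V$, so $\langle x,\hat\theta\rangle+\kappa\ge0$. Replacing $(v)_+$ by $v$ does not increase the objective anywhere and leaves it unchanged at $\hat\theta$. Hence $\hat\theta$ also maximizes the resulting objective, which is separable. Thus $u_j=\sigma_j\hat\theta_j$ maximizes
$$\frac\lambda2u^2+\frac{n+|M_j|}2\log(1+u)+\frac{n-|M_j|}2\log(1-u)-\frac Bru$$
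over $|u|\le\frac12$. If $u_j<\frac12$, the derivative at $u_j$ is nonpositive, and so
$$\frac{|M_j|-nu_j}{1-u_j^2}\le\frac Br+\frac12<\frac{\sqrt n}{16}.$$
It follows that $\sqrt n\,u_j>\min\{|M_j|/\sqrt n,1\}-1/16$. This inequality also holds if $u_j=\frac12$. Averaging over $j$ gives
$$-\langle x,\hat\theta\rangle>\frac{Z-1/16}{\sqrt n}\ge\kappa,$$
a contradiction. Since $\alpha$ is nondecreasing, the lemma follows. ∎

### A.4 Proof of Lemma 4

Write
$$p=P_{\theta^*}(\cdot|s_t,a_t),\qquad q=P_{\theta^V_t}(\cdot|s_t,a_t),\qquad V=V^*(\cdot\,;\theta^V_t).$$
Let $\nu=\min\{p,q\}$, a measure of mass $1-\delta_t$. Since $a_t$ is greedy for $\theta_t^V$ and $0\le V,V^*\le H$, the Bellman equations give
$$X_t+\Delta_t=\gamma(qV-pV^*)+\frac{L_t}{\alpha(t)}\le\gamma\,\nu(V-V^*)+H\delta_t+\frac{L_t}{\alpha(t)}. \tag{9}$$
The parameter $\theta_t^V$ is a candidate in (2) at time $t+1$. So if $s_{t+1}=s'$ and $\nu(s')>0$, then
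$$X_{t+1}\ge V(s')-V^*(s')+\frac{L_t+\log(q(s')/p(s'))}{\alpha(t+1)} .$$
Because $X_{t+1}\ge0$, its integral under $p$ is at least its integral under $\nu$. Moreover,
$$\sum_{s'}\nu\log\frac qp\ \ge\sum_{s':\,q<p}q\log\frac qp\ \ge\sum_{s':\,q<p}(q-p)=-\delta_t ,$$
where terms with $\nu(s')=0$ count as zero in the first two sums. Therefore
$$\mathbb E[X_{t+1}\mid\mathcal F_t]\ge\nu(V-V^*)+\frac{(1-\delta_t)L_t-\delta_t}{\alpha(t+1)} .$$
Substituting this into (9) proves the lemma. ∎

### A.5 Proof of Lemma 5

We combine the standard square-root likelihood argument (see Zhang, 2006) with the shrinking argument of Blum & Kalai (1999). Define
$$h_i(\theta)=1-\sum_{s'}\sqrt{P_\theta(s'|s_i,a_i)P_{\theta^*}(s'|s_i,a_i)},$$
$$Y_t(\theta)=\prod_{i<t}e^{h_i(\theta)}\sqrt{\frac{P_\theta(s_{i+1}|s_i,a_i)}{P_{\theta^*}(s_{i+1}|s_i,a_i)}} .$$
Since $e^h(1-h)\le1$, each $Y_t(\theta)$ is a supermartingale started at $1$. So is its average $\bar Y_t$ under the uniform distribution on $\mathbb P$, taken in the affine hull of $\mathbb P$.

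Fix $\theta\in\mathbb P$. The set $(1-T^{-2})\theta+T^{-2}\mathbb P$ lies in $\mathbb P$ and has uniform measure at least $T^{-2d}$. Every $\theta'$ in it satisfies $P_{\theta'}\ge(1-T^{-2})P_\theta$. By subadditivity of the square root, it also satisfies $h_i(\theta')\ge h_i(\theta)-1/T$. Hence $Y_t(\theta')\ge e^{-2}Y_t(\theta)$ for $t\le T+1$, and
$$Y_t(\theta)\le e^2T^{2d}\,\bar Y_t .$$
The Cauchy–Schwarz inequality gives $\delta_i(\theta)^2\le2h_i(\theta)$. Therefore
$$L_t+U_t\le\rho+2\log Y_t(\theta_t^V)\le\beta+2\log(\bar Y_t/T).$$
By Ville's inequality, $\Pr(\Gamma>\beta+u)\le e^{-u/2}/T$. Integrating over $u\ge0$ proves the lemma. ∎

### A.6 Proof of Lemma 6

This is the elliptical potential argument (Abbasi-Yadkori et al., 2011) in the coordinates of a barycentric spanner (Awerbuch & Kleinberg, 2008).

Let $k\le d$ be the dimension of the span of $\mathbb P-\theta^*$; the case $k=0$ is trivial. Choose a basis of this span from $\mathbb P-\theta^*$ with maximal absolute determinant. By Cramer's rule, each $\theta-\theta^*$ with $\theta\in\mathbb P$ has coordinates $\xi(\theta)\in[-1,1]^k$.

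Let $E_t$ be a set of states with $(P_{\theta_t^V}-P_{\theta^*})(E_t|s_t,a_t)=\delta_t$. By linearity, there is a vector $v_t$ such that
$$(P_\theta-P_{\theta^*})(E_t|s_t,a_t)=\langle v_t,\xi(\theta)\rangle\quad\text{for all }\theta\in\mathbb P .$$
Thus $|\langle v_t,\xi(\theta)\rangle|\le\delta_t(\theta)\le1$. Evaluating at the basis shows that $v_t\in[-1,1]^k$.

Put $\Sigma_t=I+\sum_{i\le t}v_iv_i^\top$ and $\omega_t=v_t^\top\Sigma_t^{-1}v_t$. By Cauchy–Schwarz,
$$\delta_t^2\le\omega_t\|\xi(\theta_t^V)\|_{\Sigma_t}^2\le\omega_t(d+U_t+1).$$
Finally, $\omega_t=1-\det\Sigma_{t-1}/\det\Sigma_t\le\log(\det\Sigma_t/\det\Sigma_{t-1})$. Since $\operatorname{tr}\Sigma_T\le k(1+T)$, these terms sum to at most $d\log(1+T)$. ∎

## B Proofs of the Main Theorems

### B.1 Proof of Theorem 1

**The instance.** Set
$$r=\Big\lfloor\frac{d-1}2\Big\rfloor\ge\frac d4,\qquad\bar\alpha=\frac{\sqrt T}{H^2}\ge10^5d,\qquad n=\Big\lceil\Big(\frac{8\bar\alpha H}r\Big)^2\Big\rceil .$$
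The MDP starts with a trap of $\lfloor T/(4(m+1))\rfloor\ge T/(24H)$ rounds. Its initial tosses take $rn$ steps, and
$$H\le rn\le\frac{64T}{rH^2}+r\le\frac T5 .$$
So the last step of the trap occurs at a deterministic time $t_0\le T/2$. A chain follows, with
$$K=\Big\lfloor\frac T{2r(m+2)}\Big\rfloor\ge\frac T{12rH}\ge H,\qquad g_k=\frac1{12}\Big(1+\frac{\min\{k,K\}}K\Big).$$
Its first $K$ sweeps end by time $T$. The MDP depends only on $d$, $\gamma$ and $T$.

Condition on $\mathcal F_{t_0}$, and suppose $Z\ge1/8$.

**Case 1: $\alpha(t_0)\le\bar\alpha$.** Since $\bar\alpha\le r\sqrt n/(8H)$, Lemma 3 shows that the learner played safe in every trap round. Each such action has gap $\gamma G\kappa/4\ge H/(160\sqrt n)$. As $\sqrt n\le9\bar\alpha H/r$, these gaps sum to at least
$$\frac T{24H}\cdot\frac H{160\sqrt n}\ge c\,\frac{rT}{\bar\alpha H}=c\,rH\sqrt T .$$

**Case 2: $\alpha(t_0)>\bar\alpha$.** We apply Lemma 2 with $I=\{1,\dots,K\}$. Hypothesis 1 holds because $\alpha$ is nondecreasing. For $w<k\le K$, the definition of $S_k$ and (3) give
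$$S_k-S_{k-w}\ge\gamma^2G(1+\epsilon)\frac w{12K},\qquad S_k\le\frac{\gamma^2G(1+\epsilon)}3 .$$
Hence $S_{k-w}\le(1-\frac w{4K})S_k\le\gamma S_k$, which implies hypothesis 2.

Each entry has gap at least $1/8$. Summing over the $r$ coordinates, the conditional expectation of the total gap is at least
$$c\,r\min\{K,\bar\alpha H^3\}\ge c\min\{T/H,\ rH\sqrt T\}=c\,rH\sqrt T .$$

In both cases, the gaps counted occur at times in $[H,T]$. Since $\Pr(Z\ge1/8)\ge1/8$ and $r\ge d/4$, the theorem follows from (1). ∎

### B.2 Proof of Theorem 2

Use the chain alone, with $r=d-1$ and $g_k\equiv1/6$. It repeats a single sweep, which has $O(dH)$ states and lasts $\Lambda=r(m+2)$ steps.

Let $I$ consist of the $K$ sweeps lying entirely in $(T/2,T]$. Then $K\Lambda\ge T/2-2\Lambda\ge T/4$, so $K\ge T/(12rH)\ge H$. Hypothesis 1 of Lemma 2 holds with $\bar\alpha=\sqrt{T/2}\ge10^5$.

The sequence $S_k$ is constant and $w\Lambda\ge2T/H$. Hence
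$$\frac{b_{k-w}}{b_k}=\sqrt{1-\frac{w\Lambda}{t_k}}\le1-\frac{w\Lambda}{2T}\le\gamma ,$$
which is hypothesis 2. Lemmas 1 and 2 and inequality (1) give
$$\mathbb E\mathcal R(T)\ge c\,Hr\min\{K,H^3\sqrt T\}\ge c\min\{T,\ dH^4\sqrt T\}=c\,dH^4\sqrt T .\qquad∎$$

### B.3 Proof of Theorem 3

Let $t_1$ be the first $t\le T$ with $\alpha(t)\ge\beta/H$, or $T+1$ if there is none. Then
$$H(t_1-1)\le\sum_{t<t_1}\frac\beta{\alpha(t)}. \tag{10}$$
If $t_1=T+1$, the theorem follows from (1). Otherwise, fix $t\in[t_1,T]$. By monotonicity of $\alpha$,
$$\frac1{H\alpha(t)}\le\eta_t\le\frac H\beta,\qquad\eta_t\le\frac1{\alpha(t)}-\frac1{\alpha(t+1)}+\frac1{H\alpha(t)}+\frac{H\delta_t}\beta .$$
Insert $L_t\le\beta+(\Gamma-\beta)_+-U_t$ into Lemma 4. Using $X_{t+1}\ge0$ and $1/\alpha(t+1)\le H$, we obtain
$$\Delta_t\le\mathbb E[X_{t+1}\mid\mathcal F_t]-X_t+\frac\beta{\alpha(t)}-\frac\beta{\alpha(t+1)}+\frac H\beta(\Gamma-\beta)_++\frac{\beta-U_t}{H\alpha(t)}+3H\delta_t .$$
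By Lemma 6 and the inequality of arithmetic and geometric means,
$$3H\delta_t\le\frac{d+1+U_t}{H\alpha(t)}+\frac94H^3\alpha(t)\,\omega_t .$$
The terms in $U_t$ cancel. Now sum over $t\in[t_1,T]$ and take expectations.

- The terms in $X$ contribute at most $\mathbb EX_{T+1}\le H+\frac H\beta\big(\beta+\mathbb E(\Gamma-\beta)_+\big)\le3H$.
- The differences of $\beta/\alpha$ contribute at most $H$.
- By Lemma 5, the terms in $(\Gamma-\beta)_+$ contribute at most $2H/\beta\le H$.

Since $d+1\le\beta$,
$$\mathbb E\sum_{t=t_1}^T\Delta_t\le5H+\frac{2\beta}H\sum_{t=t_1}^T\frac1{\alpha(t)}+\frac94dH^3\alpha(T)\log(1+T).$$
Combining this with (1) and (10) proves the theorem. ∎

### B.4 Proof of Theorem 4

Assume first that $\lambda\ge0$.

**The instance.** Let $K=\lfloor T/(m+1)\rfloor\ge T/(6H)$. The decision states are pairs $(k,z)$, where $0\le k<K$ and $z$ is the sum of the first $k$ tosses. The process starts at $(0,0)$. State $(k,z)$ can be reached only at time $t_k=1+k(m+1)$. Call it *regular* if $k\ge2$ and $|z|\le k/4$.

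- *Continue* tosses $e_1$, gives the prize $y/16$, and leads to $(k+1,z+y)$. The states $(K,z)$ are absorbing.
- *Stop* is available only at regular states. It tosses $e_2$, gives the prize $y/4-1/8+\zeta_{k,z}$, and leads to an absorbing state.

We choose the numbers $\zeta_{k,z}\in[-\frac1{16},\frac1{16}]$ by backward induction on $k$.

Normalize values by subtracting $H/2$ and dividing by $\gamma G$. Stopping has normalized value $\theta_2/4-1/8+\zeta_{k,z}$. By induction, all action values are nondecreasing in $\theta_2$. At $(\theta_1,\theta_2)=(u,\frac12)$, let $v_{k,z}(u)$ be the normalized state value and $q_{k,z}(u)$ the normalized value of continuing. Then $v_{K,z}=0$ and
$$q_{k,z}(u)=\frac u{16}+\gamma^{m+1}\sum_{y=\pm1}\frac{1+yu}2\,v_{k+1,z+y}(u).$$
Also, $v_{k,z}=\max\{q_{k,z},\zeta_{k,z}\}$ at regular states, and $v_{k,z}=q_{k,z}$ at the others.

Inductively, each $v_{k+1,\cdot}$ is bounded in absolute value by $1/16$ and is $1/8$-Lipschitz. The last term in the display is then bounded by $1/64$ and is $3/64$-Lipschitz. So $|q_{k,z}|\le1/16$, and the difference quotients of $q_{k,z}$ lie in $[1/64,7/64]$. This preserves the induction for any $|\zeta_{k,z}|\le1/16$.

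**Choosing $\zeta_{k,z}$.** At a regular state, the part of $\ell_t$ that depends on $\theta_1=u$ is
$$f(u)=\frac\lambda2u^2+\frac{k+z}2\log(1+u)+\frac{k-z}2\log(1-u).$$
We have $f'(\frac12)\le\frac12-\frac k3<0$, and likewise $f'(-\frac12)>0$. So every maximizer of $f$ is interior. For $B>0$, define
$$F(B)=\max_{|u|\le1/2}\Big\{q_{k,z}(u)-\frac{\max f-f(u)}B\Big\}\in\Big[-\frac1{16},\frac1{16}\Big].$$
The function $F$ is nondecreasing, and we claim that it is strictly increasing. If $F(B')=F(B)$ with $B'<B$, then any maximizer $u$ for $B'$ must maximize $f$. So $u$ is interior and $f'(u)=0$. Increasing $u$ slightly then increases the expression for $B'$, a contradiction.

With $B_0=\gamma G\alpha(t_k)$, we may therefore choose
$$F(\gamma B_0)<\zeta_{k,z}<F(B_0).$$

**Behavior of VBMLE.** Consider time $t_k-i$, for $0\le i\le m$, on a trajectory that reaches the regular state $(k,z)$. The transitions between these times are deterministic, so the likelihood is the same at all of them. Up to a constant, the bias in (2) is the normalized value of $(k,z)$ multiplied by
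$$B_i=\gamma^{i+1}G\,\alpha(t_k-i).$$
Thus $\theta_t^V$ and $\pi_t(k,z)$ jointly maximize the normalized action value minus $(\max\ell_t-\ell_t(\theta))/B_i$.

The coin $e_2$ has never been tossed and $\lambda\ge0$, so $\theta_2=\frac12$ is optimal for either action. The maximum is therefore $F(B_i)$ for continuing and $\zeta_{k,z}$ for stopping. For $i\ge1$ we have $B_i\le\gamma B_0$, so $\pi_t$ stops at $(k,z)$. For $i=0$, it continues.

**Regret.** Under $\theta^*$, continuing has normalized value $0$ and stopping has normalized value at most $-1/16$. The learner always continues, so $\mathcal R(T)=0$. The $m$ steps before each regular state that it visits contribute at least
$$\sum_{i=1}^m\frac{\gamma^{i+1}G}{16}=\frac{\gamma^2G^2}{16}\ge\frac{H^2}{80}$$
to $\mathcal R^{\rm stat}(T)$. By Kolmogorov's inequality, with probability at least $1-64/K\ge1-400H/T$, we have $|z|\le K/8$ throughout. On this event, all visited decision states with $k\ge K/2$ are regular. Hence
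$$\mathcal R^{\rm stat}(T)\ge\lfloor K/2\rfloor H^2/80\ge c\,HT .$$

**Negative $\lambda$.** Give every toss of $e_2$ the features $\frac12\big(e_0+y(e_2+e_0/2)\big)$, and set $\theta_2^*=-\frac12$. Then $\theta_2$ ranges over $[-1,0]$, and $\theta_2+\frac12$ plays the role of $\theta_2$ above. The regularizer is again largest at the right endpoint, so the rest of the proof is unchanged. ∎
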